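\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Bridging the Sampling Gap in Randomized Smoothing:\\
Lipschitz Classifiers Need a Dimension-Free Number of Noise Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized smoothing certifies an expectation, whereas the classifier that is run and attacked is an average over $n$ noise vectors. Confidence intervals link the two at one input. They do not cover a perturbation chosen with knowledge of the noise, and the classical remedy needs more noise vectors than input dimensions. We prove that Lipschitz continuity of the base classifier removes the dimension. For every $L$-Lipschitz classifier and noise level $\sigma$, the average agrees with the expectation simultaneously on a ball of radius $R\le\sigma\sqrt{\log n}$, up to $O(LR\sqrt{\log n/n})$ plus the usual Monte Carlo error. No convexity or architecture is assumed. As a consequence, if an arbitrary classifier is robust at a small radius $\eta$ on most noisy inputs, then a vote over $n$ fixed translates of it is a deterministic classifier with robust radius of order $\eta\sqrt{n/\log n}$, until the usual smoothing radius is reached. Both rates are optimal up to the factor $\sqrt{\log n}$.
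\end{abstract}

\section{INTRODUCTION}

The prediction of a deep network can often be changed by a very small modification of its input \citep{szegedy}. Certified defenses rule this out within a stated radius. Two families dominate for the $\ell_2$ norm. One bounds the Lipschitz constant of the network \citep{tsuzuku,brau}. The other, randomized smoothing (RS), averages the network over Gaussian noise \citep{lecuyer,li,cohen}.

\citet{delattre25} ask what Lipschitz continuity of the base classifier adds to RS, and how it bears on the distance between the theory of RS and its measured robustness. They report that networks trained with noise have moderate local Lipschitz constants. They then study two questions separately: how such a constant improves the certificate of the ideal smoothed classifier, and how to control the Monte Carlo error at the input being certified.

Combining these two ingredients addresses a more basic discrepancy. The ideal smoothed classifier cannot be evaluated, so every deployment and every attack works with finitely many noise vectors \citep{maho}. Attacks often reuse those vectors at each step \citep{salman}, and fixing them is the obvious way to make the defense deterministic and reproducible \citep{lucas}. The perturbation then depends on the noise, and confidence intervals no longer apply. What is needed is a bound on the Monte Carlo error over the whole ball.

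A covering argument gives such a bound once $n$ exceeds the dimension $d$, which is about $150{,}000$ on ImageNet. For general families of Lipschitz functions this cost cannot be avoided, even under convexity \citep{feldman}. We show that it disappears for the family that arises in RS, the random translates of a single Lipschitz function. Our contributions are as follows.

\begin{itemize}
\item We prove a uniform Monte Carlo bound for smoothed Lipschitz functions that does not involve the dimension (Theorem~\ref{thm:main}). Certificates and attacks therefore transfer between the ideal classifier and its $n$-sample version.
\item We show that robustness of the base classifier at a radius $\eta$ around most noisy inputs suffices. Up to logarithms, $(R/\eta)^2$ fixed noise vectors then give a deterministic classifier with the smoothing radius $R$ (Theorem~\ref{thm:vote}).
\item We prove lower bounds that match both results up to logarithms, and show that without local regularity the number of noise vectors must be linear in $d$ (Theorem~\ref{thm:lower}).
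\end{itemize}

The proofs are in the Appendix and use only standard inequalities.

\section{BACKGROUND \& RELATED WORK}

Inputs lie in $\RR^d$ and labels in $\{1,\dots,c\}$. We write $\norm{\cdot}$ for the Euclidean norm, $B(x,R)$ for the closed ball, and $\Phi$ for the standard normal distribution function. A soft classifier $F$ maps inputs to probability vectors, and a hard classifier $F^H$ maps them to labels. The Lipschitz constant of $F$ on a set $\mathcal B$ is $L(F,\mathcal B)$, and $L(F)=L(F,\RR^d)$.

\subsection{Randomized smoothing}

Given a noise law $\mu$ and independent draws $\delta_1,\dots,\delta_n\sim\mu$, define
\[
\tilde F(x)=\E_{\delta\sim\mu}F(x+\delta),
\qquad
\hat F_n(x)=\frac1n\sum_{i=1}^nF(x+\delta_i).
\]
The same vectors $\delta_i$ are used at every input, so $\hat F_n$ is a deterministic function once they are drawn. We call it the \emph{frozen} classifier.

For $\mu=\mathcal N(0,\sigma^2I)$, a Borel set $E$ and $p=\Prob(x+\delta\in E)$, \citet{cohen} show that
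\begin{equation}\label{eq:np}
\Phi\big(\Phi^{-1}(p)-\norm v/\sigma\big)\le\Prob(x+v+\delta\in E)\le\Phi\big(\Phi^{-1}(p)+\norm v/\sigma\big).
\end{equation}
With top two class probabilities $p_1,p_2$, this certifies $\tilde F$ at radius
$R_{\mathrm{mult}}=\frac\sigma2\big(\Phi^{-1}(p_1)-\Phi^{-1}(p_2)\big)$.
Larger regions can be certified from derivatives of $\tilde F$ \citep{mohapatra} or from several noise laws \citep{ettedgui}. All these certificates concern $\tilde F$. For the $\ell_1$ norm, \citet{levine} obtain a deterministic method by designing a special noise.

\subsection{Smoothing a Lipschitz classifier}

A bound on $L(F)$ improves the Lipschitz constant of $\tilde F$ \citep{chen,delattre24} and of $\Phi^{-1}\circ\tilde F$ \citep{delattre25}. \citet{zhong} place a Lipschitz map in front of the smoothed part of a network. The closest earlier result to ours is the variance bound $\Var F_k(x+\delta)\le\sigma^2L(F)^2$, which \citet{delattre24} use to shorten confidence intervals. It is free of the dimension, but it controls one input at a time.

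\subsection{Uniform Monte Carlo bounds}

For a Lipschitz $F$ with values in $[0,1]$, a union bound over a net of $B(x,R)$ gives a uniform error of order $\sqrt{d/n}$ up to logarithms. If $F(x+\delta)$ is replaced by a general function of $(x,\delta)$ that is convex and Lipschitz in $x$, no dimension-free bound exists \citep{shalev}, and $\Omega(d)$ samples may be needed \citep{feldman}. The same obstacle appears in variational inference with fixed Gaussian draws, where \citet{giordano} avoid it for models with special structure. We know of no earlier dimension-free bound for translates of an arbitrary Lipschitz function.

\section{BRIDGING THE GAP BETWEEN THE IDEAL AND THE FROZEN CLASSIFIER}

We first give the uniform bound, then draw its consequence for locally regular classifiers, and finally explain the proof.

\subsection{A uniform bound without the dimension}

The only property of the noise that we use is that a shift has small R\'enyi divergence, the quantity behind the certificate of \citet{li}.

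\begin{defn}
A law $\mu$ on $\RR^d$ is \emph{$\sigma$-regular} if it has a finite first moment and a positive density, also written $\mu$, such that
\[
\int\frac{\mu(z)^2}{\mu(z+w)}\,dz\le\exp\big(\norm w^2/\sigma^2\big)\qquad\text{for all }w\in\RR^d .
\]
\end{defn}

The law $\mathcal N(0,\sigma^2I)$ satisfies this with equality. For independent Laplace coordinates of scale $b$, the integral equals $\prod_j\big(\frac23e^{|w_j|/b}+\frac13e^{-2|w_j|/b}\big)$, so Hoeffding's lemma allows $\sigma^2=8b^2/9$.

Throughout, $n\ge2$, $R>0$, and
\[
\ell=\lceil\log_2n\rceil,
\qquad
\Delta_n(R)=\frac R{\sqrt n}\Big(34\sqrt\ell+18\,\frac R\sigma\Big).
\]

\begin{thm}[Uniform Monte Carlo bound]\label{thm:main}
Let $\mu$ be $\sigma$-regular, let $F:\RR^d\to\RR$ be Lipschitz, and let $x\in\RR^d$. Then
\[
\E\sup_{x'\in B(x,R)}\big(\hat F_n(x')-\tilde F(x')\big)\le L(F)\,\Delta_n(R).
\]
If $F$ takes values in $[0,1]$, then with probability at least $1-\alpha$ the supremum is at most
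\[
L(F)\,\Delta_n(R)+\sqrt{\frac{\log(1/\alpha)}{2n}} .
\]
Both statements also hold for $\tilde F-\hat F_n$.
\end{thm}

The standard procedure with $n$ samples only certifies radii $R=O(\sigma\sqrt{\log n})$. Over that whole range, $\Delta_n(R)=O(R\sqrt{\log n/n})$.

For a soft classifier $G$ and a label $y$, define the worst-case margin
\[
M(G)=\min_{x'\in B(x,R)}\Big(G_y(x')-\max_{k\ne y}G_k(x')\Big).
\]
Applying Theorem~\ref{thm:main} to each class and each sign gives the following.

\begin{cor}[Transfer of certificates and attacks]\label{cor:transfer}
Let $\mu$ be $\sigma$-regular, let $F$ be a Lipschitz soft classifier, and put
$\varepsilon=L(F)\Delta_n(R)+\sqrt{\log(2c/\alpha)/(2n)}$.
With probability at least $1-\alpha$, every coordinate of $\hat F_n-\tilde F$ is at most $\varepsilon$ in absolute value on all of $B(x,R)$. In particular,
\[
|M(\hat F_n)-M(\tilde F)|\le2\varepsilon .
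\]
\end{cor}

Any certified lower bound on $M(\tilde F)$, including one derived from the Lipschitz-aware estimate of \citet{delattre25}, thus holds for the frozen classifier up to $2\varepsilon$. Conversely, every perturbation found by attacking $\hat F_n$ has the same effect on the margin of $\tilde F$ up to $2\varepsilon$, however much computation the attack uses.

The corollary compares true margins. It therefore also covers robustness of $\tilde F$ that lies beyond the reach of \eqref{eq:np}. In optimization terms, a minimizer of $\hat F_n$ over the ball nearly minimizes $\tilde F$, for any nonconvex Lipschitz objective and with a sample size independent of $d$.

\subsection{A deterministic classifier from local Lipschitz continuity}

Global Lipschitz bounds of standard networks are too large to be useful \citep[Table~1]{delattre25}. We now dispense with them. Let $F^H$ be any hard classifier, $A_k=\{z:F^H(z)=k\}$, and $\eta>0$. For an input $x$ with label $y$, set
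\[
p_1(\eta)=\Prob\big(\dist(x+\delta,\RR^d\setminus A_y)\ge\eta\big),
\qquad
p_2(\eta)=\max_{k\ne y}\Prob\big(\dist(x+\delta,A_k)<\eta\big).
\]
These are the class probabilities under noise followed by a worst-case perturbation of size less than $\eta$. They satisfy $p_2(\eta)\le1-p_1(\eta)$. When $F^H=\arg\max_k F_k$, a noisy input $z$ counts towards $p_1(\eta)$ as soon as
\begin{equation}\label{eq:local}
F_y(z)-\max_{k\ne y}F_k(z)>\sqrt2\,\eta\,L\big(F,B(z,\eta)\big),
\end{equation}
by the margin argument of \citet{tsuzuku}.

The \emph{frozen vote} at $x'$ returns the most frequent label among $F^H(x'+\delta_1),\dots,F^H(x'+\delta_n)$.

\begin{thm}[Amplification of local robustness]\label{thm:vote}
Let $\mu=\mathcal N(0,\sigma^2I)$, and suppose that
\[
\Phi\Big(\Phi^{-1}(p_1(\eta))-\frac R\sigma\Big)-\Phi\Big(\Phi^{-1}(p_2(\eta))+\frac R\sigma\Big)
>\frac{2\Delta_n(R)}\eta+\sqrt{\frac{2\log(c/\alpha)}n}.
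\]
Then, with probability at least $1-\alpha$ over $\delta_1,\dots,\delta_n$, the label $y$ is the unique winner of the frozen vote at every point of $B(x,R)$.
\end{thm}

The left side is positive exactly when $R$ is below the radius $R_{\mathrm{mult}}$ computed from $p_1(\eta)$ and $p_2(\eta)$. Every such radius is therefore attained by a deterministic classifier whose number of forward passes does not depend on $d$. For example, if $p_1(\eta)\ge0.9$ and $n\ge32\log(c/\alpha)$, the hypothesis holds with
\begin{equation}\label{eq:amp}
R=\min\Big\{\frac\sigma2,\ \frac\eta{420}\sqrt{\frac n\ell}\Big\},
\end{equation}
since its left side then exceeds $0.56$ and its right side is at most $0.5$.

The noise vectors may be public, and no diversity assumption on the $n$ copies is needed. For $R$ fixed in advance, one obtains a certificate by checking \eqref{eq:local}, or running any sound verifier at radius $\eta$, on noisy samples. A Clopper--Pearson bound on $p_1(\eta)$ then adds its own risk to $\alpha$. Local verification is needed only at a radius of order $R\sqrt{\ell/n}$. Finally, by Fubini's theorem a single draw of the noise serves a whole test distribution: among the inputs that satisfy the hypothesis, the expected proportion of failures is at most $\alpha$.

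\subsection{Why the dimension disappears}

Let $V$ be the worst perturbation for the given noise, let $\delta$ be one of the $\delta_i$ chosen at random, and let $\delta'$ be fresh noise. Theorem~\ref{thm:main} amounts to showing that no Lipschitz function separates $\delta+V$ from $\delta'+V$. Whatever information $V$ carries about the sample, on average only a fraction $1/n$ of it concerns $\delta$ \citep{russo,bu}. That information can be of order $d$, however, so three further steps are needed.

First, we write $V$ as a sum of martingale increments $w_k$. At level $k$ we reveal information about $V$ only when it reduces the variance by at least $1/\tau_k$ per nat, where $\tau_k$ doubles with $k$. By optimality, the next increment is hard to predict from any observation of low information. The objective is the Lagrangian of rate--distortion theory. Related constructions are the measure decompositions of \citet{eldan} and the interpolation method of \citet{vanhandel}. Mutual information was combined with chaining by \citet{asadi}.

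Second, we add $w_k$ to the noisy point in tiny steps and resample it before each step, given the current position. This preserves the law of the position, as in Markovian projection and rectified flows \citep{gyongy,liu}. The point now moves only by the predictable part of $w_k$. At fine levels this part is smaller by a factor of about $\sqrt n$, because a shift of regular noise reveals little about the shift.

Third, there can be arbitrarily many levels, so adding up the lengths of these displacements would bring the dimension back. We show that displacements more than $\log_2n$ levels apart are nearly orthogonal. This bounds their sum however many levels there are.

\section{OPTIMALITY}

\subsection{Matching lower bounds}

\begin{thm}[Lower bounds]\label{thm:lower}
Let $\mu=\mathcal N(0,\sigma^2I)$ and $x=0$.
\begin{enumerate}
\item[(a)] Given $n,R,\sigma$, in every sufficiently large dimension there is a $1$-Lipschitz $F$ with
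\[
\E\sup_{B(0,R)}(\hat F_n-\tilde F)\ge\frac R{25\sqrt n}.
\]
\item[(b)] Let $\eta>0$ and $0<\kappa<1/2$, and suppose that
\[
n\le\min\Big\{\frac{R^2}{4400\,\eta^2},\ \frac d{900\log(1/\kappa)}\Big\}.
\]
There is a binary classifier with $p_1(\eta)\ge1-\kappa$ such that, with probability at least $1-2\kappa$, the wrong label wins the frozen vote at some point of $B(0,R)$.
\end{enumerate}
\end{thm}

Fix $p_1(\eta)\ge0.9$, $R=\sigma/2$ and $\eta\le R$. Part (b), equation \eqref{eq:amp} and the covering bound together show that the worst-case number of noise vectors required is
\[
\min\{d,\ R^2/\eta^2\}
\]
up to logarithmic factors. A large certified radius for $\tilde F$ is not enough to protect the frozen vote when $n\ll d$, and local regularity of the base classifier supplies what is missing.

\subsection{The role of the noise}

Lipschitz continuity and concentration of measure do not suffice. The following example adapts an idea of \citet{shalev}. Take $\delta$ uniform on $\{-\sigma,\sigma\}^d$ and $F(z)=\max_j(z_j-\sigma)_+$, which is convex and $1$-Lipschitz. If $d\ge n2^n$, then with probability at least $1-e^{-n}$ some coordinate $j$ equals $\sigma$ in all $n$ samples. In that case $\hat F_n(Re_j)=R$, whereas $\tilde F(Re_j)=R/2$.

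\section{CONCLUSION}

For a Lipschitz base classifier, a Monte Carlo sample of dimension-free size represents the smoothed classifier on an entire ball. Local regularity around noisy inputs is enough to make Gaussian smoothing deterministic, and the number of noise vectors this takes is determined up to logarithms.

The results have three limitations. They do not enlarge the certified radius of $\tilde F$ itself. Our constants are not optimized and are too large for routine use. We also do not know whether the factor $\sqrt{\log n}$, or the term $R/\sigma$, can be removed from $\Delta_n(R)$.

\appendix
\section{Appendix}

\subsection{Information inequalities}

Entropy $H$, relative entropy $\KL$ and mutual information $I$ are measured in nats. Besides the chain rule, data processing and convexity of $\KL$, we use the following standard facts \citep{pw}.

\begin{itemize}
\item[(F1)] For every law $\nu$, $I(U;Z)\le\E\,\KL(\mathrm{law}(Z\mid U)\,\|\,\nu)$. If $U'$ is a function of $U$, then $I(U;Z\mid U')\le I(U;Z)$.
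\item[(F2)] For independent $\delta_1,\dots,\delta_n$, $\sum_iI(U;\delta_i)\le I(U;\delta_1,\dots,\delta_n)$.
\item[(F3)] For densities $p,q$, we have $(\int|p-q|)^2\le2\KL(p\|q)$ and $\int(\sqrt p-\sqrt q)^2\le\min\{2,\KL(p\|q)\}$.
\item[(F4)] $\E_\nu g\le\KL(\nu\|\mu)+\log\E_\mu e^g$.
\item[(F5)] If $\E Y^2=\beta^2>0$ and $\zeta\sim\mathcal N(0,1)$ is independent of $Y$, then $I(Y;Y+\beta\zeta)\le\frac12\log2$.
\end{itemize}

\begin{lemma}[Information in a shift]\label{lem:shift}
Let $\xi\sim\mu$ with $\mu$ $\sigma$-regular. Let $U$ be finitely valued, with any dependence on $\xi$, and let $u(U)\in\RR^d$. Then
\[
I\big(U;\xi+u(U)\big)\le2I(U;\xi)+\E\norm{u(U)}^2/\sigma^2 .
\]
\end{lemma}

\begin{proof}
Fix a value of $U$. Let $\nu$ be the conditional density of $\xi$ and let $w=u(U)$. By (F4) and regularity,
\[
\KL\big(\nu(\cdot-w)\,\|\,\mu\big)
=\KL(\nu\|\mu)+\E_{z\sim\nu}\log\frac{\mu(z)}{\mu(z+w)}
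\le2\KL(\nu\|\mu)+\frac{\norm w^2}{\sigma^2}.
\]
Average over $U$ and apply (F1).
\end{proof}

\subsection{Decomposition of the perturbation}

Fix a finite set $S\subset B(0,R)$. For a law $q$ on $S$ and $V\sim q$, let $\Var(q)=\E\norm{V-\E V}^2$. Call $q$ \emph{$\tau$-stable} if every random variable $X$ defined jointly with $V\sim q$ satisfies
\begin{equation}\label{eq:stable}
\E\big\|\E[V\mid X]-\E V\big\|^2\le I(V;X)/\tau .
\end{equation}

\begin{lemma}[Stable mixtures]\label{lem:stable}
Every law $\pi$ on $S$ is $1/(2R^2)$-stable. For every $\tau>0$, it is also a finite mixture $\sum_a\lambda_aq_a$ of $\tau$-stable laws such that
\begin{equation}\label{eq:price}
H(\pi)-\sum_a\lambda_aH(q_a)\le\tau\Big(\Var(\pi)-\sum_a\lambda_a\Var(q_a)\Big).
\end{equation}
\end{lemma}

\begin{proof}
The means of two laws $q,\pi$ on $S$ are at distance at most $R\sum_{v\in S}|q(v)-\pi(v)|\le R\sqrt{2\KL(q\|\pi)}$. Apply this to $q=\mathrm{law}(V\mid X)$, square, and average to get the first claim.

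For the second, let $\psi(q)=\Var(q)-H(q)/\tau$. This function is continuous on the simplex, so the convex hull $\mathcal K$ of its graph is compact and contains the mean of every probability measure on the graph. Write the lowest point of $\mathcal K$ above $\pi$ as $\sum_a\lambda_a(q_a,\psi(q_a))$, with finitely many weights $\lambda_a>0$. Then $\sum_a\lambda_a\psi(q_a)\le\psi(\pi)$, which is \eqref{eq:price}.

Suppose that some $X$ violates \eqref{eq:stable} for $V\sim q_a$. The posteriors $q^X=\mathrm{law}(V\mid X)$ have mean $q_a$, and
\[
\E\,\psi(q^X)=\psi(q_a)-\E\big\|\E[V\mid X]-\E V\big\|^2+I(V;X)/\tau<\psi(q_a).
\]
Replacing $(q_a,\psi(q_a))$ by $(q_a,\E\psi(q^X))\in\mathcal K$ gives a lower point above $\pi$, a contradiction.
\end{proof}

Let $V\in S$ be any measurable function of $\delta_1,\dots,\delta_n$. Let $J$ be uniform on $\{1,\dots,n\}$ and let $\delta'\sim\mu$, both independent of everything else. Put $\delta=\delta_J$, which has law $\mu$, and
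\[
\tau_k=2^{k-1}/R^2\qquad(k\ge0).
\]

We define finitely valued labels $U_0,U_1,\dots$ recursively. The label $U_0$ is constant. Given $U_{k-1}$, decompose $\mathrm{law}(V\mid U_{k-1})$ by Lemma~\ref{lem:stable} with $\tau=\tau_k$. Using fresh randomness, draw the index $a$ with probability proportional to $\lambda_aq_a(V)$, and set $U_k=(U_{k-1},a)$. Then $\mathrm{law}(V\mid U_k)$ is $\tau_k$-stable for every $k\ge0$, and the labels are conditionally independent of $\delta_1,\dots,\delta_n$ given $V$. Write
\[
m_k=\E[V\mid U_k],\qquad w_k=m_k-m_{k-1},\qquad r_k^2=\E\norm{w_k}^2,\qquad \iota_k=I(U_k;\delta).
\]
The vectors $m_{k-1}$, $m_k$ and $w_k$ are functions of $U_k$, and $\norm{m_k}\le R$.

\begin{lemma}[Properties of the levels]\label{lem:levels}
The following statements hold.
\begin{enumerate}
\item[(i)] $\sum_{k\ge1}r_k^2\le R^2$, and $m_k\to V$ in $L^2$.
\item[(ii)] $\sum_{k\ge1}\iota_k/\tau_k\le2R^2/n$.
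\item[(iii)] For $k\ge1$ and every $X$ defined jointly with a copy of $U_k$,
\[
\E\big\|\E[w_k\mid X]\big\|^2\le\frac{I(U_k;X\mid U_{k-1})}{\tau_{k-1}}\le\frac{I(U_k;X)}{\tau_{k-1}} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The $w_k$ are martingale increments, so $\sum_kr_k^2\le\E\norm V^2\le R^2$. Stability with $X=V$ gives $\E\norm{V-m_k}^2\le\log|S|/\tau_k\to0$.

(ii) Averaging \eqref{eq:price} over $U_{j-1}$ gives $I(V;U_j\mid U_{j-1})\le\tau_jr_j^2$. By convexity, (F2), data processing and the chain rule,
\[
\iota_k\le\frac1n\sum_{i=1}^nI(U_k;\delta_i)\le\frac{I(U_k;V)}n\le\frac1n\sum_{j=1}^k\tau_jr_j^2 .
\]
Divide by $\tau_k$, sum over $k$, and use $\sum_{k\ge j}\tau_j/\tau_k=2$.

(iii) Extend the joint law of $(U_k,X)$ by drawing $V$ from $\mathrm{law}(V\mid U_k)$, conditionally independently of $X$. Then $\E[w_k\mid X,U_{k-1}]=\E[V\mid X,U_{k-1}]-m_{k-1}$. By Jensen's inequality and stability of $\mathrm{law}(V\mid U_{k-1})$,
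\[
\E\big\|\E[w_k\mid X]\big\|^2\le\E\big\|\E[V\mid X,U_{k-1}]-m_{k-1}\big\|^2\le\frac{I(V;X\mid U_{k-1})}{\tau_{k-1}} .
\]
Data processing gives the first claimed inequality, and (F1) gives the second.
\end{proof}

For $\xi\in\{\delta,\delta'\}$, $k\ge1$ and $t\in[0,1]$, set
\[
Z_{k,t}=\xi+m_{k-1}+t\,w_k .
\]
For both choices of $\xi$ we have $I(U_k;\xi)\le\iota_k$. Lemma~\ref{lem:shift} therefore gives
\begin{align}
I(U_k;Z_{k,t})&\le2\iota_k+R^2/\sigma^2,\label{eq:info}\\
I(U_k;Z_{k,t}\mid U_{k-1})&\le2\iota_k+r_k^2/\sigma^2.\label{eq:condinfo}
\end{align}
For \eqref{eq:info} we used $\norm{m_{k-1}+tw_k}\le R$. For \eqref{eq:condinfo}, first subtract $m_{k-1}$, which is a function of $U_{k-1}$, and then drop the conditioning by (F1).

Let $k_*$ be the least $k\ge0$ with $\tau_k\ge n/\sigma^2$. We treat the levels above and below $k_*$ separately.

\subsection{Fine levels}

\begin{lemma}\label{lem:fine}
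For every $1$-Lipschitz $F$ and $\xi\in\{\delta,\delta'\}$,
\[
\big|\E F(\xi+V)-\E F(\xi+m_{k_*})\big|\le R\sqrt{42\,\ell/n}.
\]
\end{lemma}

\begin{proof}
For $k>k_*$ let $a_k^2=(2\iota_k+R^2/\sigma^2)/\tau_{k-1}$. By Lemma~\ref{lem:levels}(ii) and the choice of $k_*$,
\begin{equation}\label{eq:suma}
\sum_{k>k_*}a_k^2\le\frac{8R^2}n+\frac{2R^2}n=\frac{10R^2}n .
\end{equation}
Fix integers $K>k_*$ and $N\ge1$. We construct a coupling of the laws of $\xi+m_{k_*}$ and $\xi+m_K$.

\paragraph{The resampled path.}
There are $T=(K-k_*)N$ steps, numbered $s=0,\dots,T-1$. They correspond, in lexicographic order, to the pairs $(k,i)$ with $k_*<k\le K$ and $0\le i<N$. We call $k$ the level of the step.

Draw $X_0$ with the law of $\xi+m_{k_*}$. At the step $s$ that corresponds to $(k,i)$, use fresh randomness to draw a label $U^s$ from the conditional law of $U_k$ given $Z_{k,i/N}=X_s$. Then set
\[
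w^s=w_k(U^s),\qquad X_{s+1}=X_s+w^s/N .
\]
Since $Z_{k,1}=Z_{k+1,0}$, induction shows that $(U^s,X_s)$ has the law of $(U_k,Z_{k,i/N})$ and that $(U^s,X_{s+1})$ has the law of $(U_k,Z_{k,(i+1)/N})$. In particular, $X_T$ has the law of $\xi+m_K$. By \eqref{eq:info} and Lemma~\ref{lem:levels}(iii), both $\E[w^s\mid X_s]$ and $\E[w^s\mid X_{s+1}]$ have $L^2$ norm at most $a_k$.

\paragraph{Two bounds on correlations.}
Let $s<s'$ be steps of levels $j\le k$. By construction,
\[
U^s\longrightarrow X_{s+1}\longrightarrow X_{s'}\longrightarrow U^{s'}
\]
is a Markov chain. Hence
\begin{equation}\label{eq:near}
\E\langle w^s,w^{s'}\rangle=\E\big\langle\E[w^s\mid X_{s+1}],\,\E[w^{s'}\mid X_{s'}]\big\rangle\le a_ja_k .
\end{equation}
Data processing and \eqref{eq:info} also give $I(U^{s'};U^s)\le I(U^s;X_{s+1})\le\tau_{j-1}a_j^2$. Applying Lemma~\ref{lem:levels}(iii) to $U^{s'}$ with $X=U^s$, we obtain
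\begin{equation}\label{eq:far}
\E\langle w^s,w^{s'}\rangle=\E\big\langle w^s,\,\E[w^{s'}\mid U^s]\big\rangle
\le r_ja_j\sqrt{\tau_{j-1}/\tau_{k-1}}=r_ja_j\,2^{-(k-j)/2}.
\end{equation}

\paragraph{Total displacement.}
Expand the squared norm of $X_T-X_0=N^{-1}\sum_sw^s$. The diagonal terms contribute at most $R^2/N$. Each pair of levels $j\le k$ accounts for at most $N^2$ pairs $s<s'$. Use \eqref{eq:near} when $k-j<\ell$ and \eqref{eq:far} otherwise. By the Cauchy--Schwarz inequality, \eqref{eq:suma} and $2^\ell\ge n$,
\begin{align*}
\E\norm{X_T-X_0}^2
&\le\frac{R^2}N+2\ell\sum_{k>k_*}a_k^2+\frac{2\cdot2^{-\ell/2}}{1-2^{-1/2}}\sum_{j>k_*}r_ja_j\\
&\le\frac{R^2}N+\frac{20\,\ell R^2}n+\frac{22R^2}n
\ \le\ \frac{R^2}N+\frac{42\,\ell R^2}n .
\end{align*}
Since $F$ is $1$-Lipschitz, $|\E F(\xi+m_K)-\E F(\xi+m_{k_*})|$ is at most the square root of this quantity. Let $N\to\infty$ and then $K\to\infty$, using Lemma~\ref{lem:levels}(i).
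\end{proof}

\subsection{Coarse levels}

For a bounded random vector $W$, write $D(W)=\E F(\delta+W)-\E F(\delta'+W)$. At coarse levels each of the two expectations may change substantially, so we bound the change in their difference.

\begin{lemma}\label{lem:coarse}
Let $F$ be continuously differentiable and $1$-Lipschitz. For every $k\ge1$,
\[
|D(m_k)-D(m_{k-1})|\le\sqrt{\iota_k/\tau_k}\,\big(\sqrt{72}+4r_k/\sigma\big).
\]
\end{lemma}

\begin{proof}
Let $\varphi_t(\xi,U_k)=\langle\nabla F(Z_{k,t}),w_k\rangle$. Then
\begin{equation}\label{eq:ftc}
D(m_k)-D(m_{k-1})=\int_0^1\big(\E\varphi_t(\delta,U_k)-\E\varphi_t(\delta',U_k)\big)\,dt .
\end{equation}

\paragraph{Second moment.}
Fix $t$ and $\xi\in\{\delta,\delta'\}$, and abbreviate $\varphi=\varphi_t(\xi,U_k)$ and $Z=Z_{k,t}$. Let $\beta^2=\E\varphi^2$, which we may assume positive. Take an independent $\zeta\sim\mathcal N(0,1)$ and set $X=(Z,\varphi+\beta\zeta)$. Since $\varphi$ is a function of $(Z,U_k)$, the chain rule, \eqref{eq:condinfo} and (F5) give
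\[
I(U_k;X\mid U_{k-1})\le I(U_k;Z\mid U_{k-1})+I(\varphi;\varphi+\beta\zeta)\le2\iota_k+\frac{r_k^2}{\sigma^2}+\frac12 .
\]
The vector $(\varphi+\beta\zeta)\nabla F(Z)$ is a function of $X$ with $L^2$ norm at most $\sqrt2\beta$. Therefore
\[
\beta^2=\E\big\langle(\varphi+\beta\zeta)\nabla F(Z),\,w_k\big\rangle
\le\sqrt2\,\beta\,\Big(\E\big\|\E[w_k\mid X]\big\|^2\Big)^{1/2}.
\]
By Lemma~\ref{lem:levels}(iii), for both choices of $\xi$,
\[
\E\varphi^2\le Q_k:=\frac{4\iota_k+2r_k^2/\sigma^2+1}{\tau_{k-1}} .
\]

\paragraph{Change of measure.}
Let $p$ and $q$ be the densities of $(\delta,U_k)$ and $(\delta',U_k)$. The second is the product of the marginals of the first, so $\KL(p\|q)=\iota_k$. By the Cauchy--Schwarz inequality and (F3),
\begin{align*}
\Big(\int\varphi_t\,(p-q)\Big)^2
&\le\int(\sqrt p-\sqrt q)^2\int\varphi_t^2\,(\sqrt p+\sqrt q)^2\\
&\le4Q_k\min\{2,\iota_k\}
\ \le\ \frac{\iota_k}{\tau_k}\Big(72+\frac{16r_k^2}{\sigma^2}\Big).
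\end{align*}
Take square roots and substitute in \eqref{eq:ftc}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By translation and scaling of $F$, assume $x=0$ and $L(F)\le1$. Convolution with a narrow smooth kernel changes $F$ uniformly by an arbitrarily small amount and does not increase $L(F)$. We may therefore also assume that $F$ is continuously differentiable.

Let $S\subset B(0,R)$ be finite, and let $V$ maximize $\hat F_n-\tilde F$ over $S$, with ties broken in a fixed order. Then
\[
\E\max_S(\hat F_n-\tilde F)=D(V).
\]
We have $D(m_0)=0$, because $m_0$ is constant and $\delta,\delta'$ have the same law. Sum Lemma~\ref{lem:coarse} over $1\le k\le k_*$, and apply the Cauchy--Schwarz inequality with Lemma~\ref{lem:levels}(i) and (ii):
\[
|D(m_{k_*})|\le\frac{\sqrt2R}{\sqrt n}\Big(\sqrt{72\,k_*}+\frac{4R}\sigma\Big)
=\frac R{\sqrt n}\Big(12\sqrt{k_*}+4\sqrt2\,\frac R\sigma\Big).
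\]
Lemma~\ref{lem:fine}, used once for $\delta$ and once for $\delta'$, gives
\[
|D(V)-D(m_{k_*})|\le13R\sqrt{\ell/n}.
\]
Since $\log_2u\le u$ for $u>0$, we have $k_*\le2+\ell+R^2/\sigma^2$, and hence $\sqrt{k_*}\le\sqrt{3\ell}+R/\sigma$. Altogether,
\[
D(V)\le\frac R{\sqrt n}\Big((13+12\sqrt3)\sqrt\ell+(12+4\sqrt2)\frac R\sigma\Big)\le\Delta_n(R).
\]
Let $S$ increase to a countable dense subset of the ball. Continuity and monotone convergence give the bound in expectation.

If $F$ takes values in $[0,1]$, replacing one $\delta_i$ changes the supremum by at most $1/n$. By the bounded differences inequality \citep{mcdiarmid}, the supremum exceeds its mean by $u$ with probability at most $e^{-2nu^2}$. This gives the second claim. The claims for $\tilde F-\hat F_n$ follow by applying the same argument to $1-F$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:vote}}

\begin{proof}
With the convention $\dist(z,\emptyset)=\infty$, define
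\[
G_y(z)=\min\Big\{1,\frac{\dist(z,\RR^d\setminus A_y)}\eta\Big\},
\qquad
G_k(z)=\Big(1-\frac{\dist(z,A_k)}\eta\Big)_+\quad(k\ne y).
\]
These functions are $1/\eta$-Lipschitz and satisfy
\[
\mathbf 1\{\dist(z,\RR^d\setminus A_y)\ge\eta\}\le G_y(z)\le\mathbf 1_{A_y}(z),
\qquad
\mathbf 1_{A_k}(z)\le G_k(z)\le\mathbf 1\{\dist(z,A_k)<\eta\}.
\]
Let $\varepsilon=\Delta_n(R)/\eta+\sqrt{\log(c/\alpha)/(2n)}$. Apply Theorem~\ref{thm:main} with risk $\alpha/c$ to the lower deviation of $G_y$ and to the upper deviation of each other $G_k$, and then apply \eqref{eq:np}. With probability at least $1-\alpha$, for all $x'\in B(x,R)$ and all $k\ne y$,
\begin{align*}
\frac1n\sum_{i=1}^n\mathbf 1_{A_y}(x'+\delta_i)&\ge\tilde G_y(x')-\varepsilon\ge\Phi\big(\Phi^{-1}(p_1(\eta))-R/\sigma\big)-\varepsilon,\\
\frac1n\sum_{i=1}^n\mathbf 1_{A_k}(x'+\delta_i)&\le\tilde G_k(x')+\varepsilon\le\Phi\big(\Phi^{-1}(p_2(\eta))+R/\sigma\big)+\varepsilon .
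\end{align*}
By hypothesis, the first bound is strictly larger than the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $\omega=\pi\sqrt d/R$ and
\[
F(z)=\frac1{\omega\sqrt d}\sum_{j=1}^d\sin(\omega z_j).
\]
This function is $1$-Lipschitz and bounded by $R/\pi$, and $\tilde F=e^{-\omega^2\sigma^2/2}F$.

Write $\mathrm i=\sqrt{-1}$ and $C_j=n^{-1}\sum_{i=1}^ne^{\mathrm i\omega\delta_{ij}}$. Choose $V_j\in[-\pi/\omega,\pi/\omega]$, as a function of $C_j$, so that the imaginary part of $e^{\mathrm i\omega V_j}C_j$ equals $|C_j|$. Then $\norm V\le R$.

We claim that $\E|C_j|\ge1/(7\sqrt n)$. Let $Y_i=e^{\mathrm i\omega\delta_{ij}}$. If $|\E Y_1|\ge1/2$, the claim follows from Jensen's inequality. Otherwise, independent copies $Y_i'$ satisfy $\E|Y_i-Y_i'|\ge\E|Y_i-\E Y_i|\ge1/2$. The differences $Y_i-Y_i'$ are symmetric, so Khintchine's inequality with the constant $1/\sqrt3$ gives
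\[
\E|C_j|\ge\frac1{2n}\E\Big|\sum_i(Y_i-Y_i')\Big|
\ge\frac1{2\sqrt3\,n}\E\Big(\sum_i|Y_i-Y_i'|^2\Big)^{1/2}
\ge\frac1{4\sqrt{3n}}\ge\frac1{7\sqrt n}.
\]
Since $V$ is a symmetric function of the samples, for every $i$
\begin{equation}\label{eq:gain}
\E F(\delta_i+V)=\E\hat F_n(V)=\frac R\pi\,\E|C_1|\ge\frac R{7\pi\sqrt n}.
\end{equation}

\paragraph{Part (a).}
We have $\sup|\tilde F|\le Re^{-\omega^2\sigma^2/2}/\pi\to0$ as $d\to\infty$. The claim follows from \eqref{eq:gain} and $7\pi<25$.

\paragraph{Part (b).}
Let $\eta'=\max\{\eta,\sqrt{2\log(1/\kappa)}/\omega\}$, and predict the label $y$ exactly when $F(z)<2\eta'$. Each of $F(\delta_i)$ and $F(\delta_i+V)$ is a sum of $d$ independent terms bounded in absolute value by $1/(\omega\sqrt d)$. By Hoeffding's inequality, each deviates from its mean by at least $\eta'$ in a given direction with probability at most $e^{-\omega^2\eta'^2/2}\le\kappa$.

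The first variable has mean zero. If $F(\delta_i)<\eta'$, the prediction is $y$ on all of $B(\delta_i,\eta')$. Hence $p_1(\eta)\ge1-\kappa$.

The assumption on $n$ implies $R/(7\pi\sqrt n)\ge3\eta'$, so by \eqref{eq:gain} the second variable has mean at least $3\eta'$. Each sample therefore votes for $y$ at the point $V$ with probability at most $\kappa$. By Markov's inequality, $y$ receives at least half of the votes at $V$ with probability at most $2\kappa$.
\end{proof}

\end{document}
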